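\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\rr}{\mathsf{r}}
\newcommand{\ini}{\mathrm{in}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}

\title{Late Learning Rate Decay in Discrete Time:\\ Sharp Rates and a Threshold for Minimum Norm Selection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
How long must a large learning rate be maintained before it is safe to decay it? For the model $y=\|w\|^\gamma w^\top x$, Ren, Ma and Ying showed that an ODE approximating SGD with label noise converges to the minimum norm solution, exponentially fast if $\gamma>1/2$, and left the discrete algorithm open. We analyze the algorithm itself, from initialization to its limit, for every $\gamma>0$, every batch size, and learning rates up to the mini-batch stability threshold, under a small-noise condition. We prove matching upper and lower bounds on the exponential rate at which the final distance to the minimum norm solution falls with the decay time. Our constants do not depend on the dimension, the sample size or the batch size. At large learning rates the exponent differs from the continuous-time prediction. We also identify a statistic of the data that separates convergence to the minimum norm solution from convergence to a different interpolator. For Gaussian data this statistic has an exact scaled Beta law, which places the small-step transition at $\gamma+2$ samples.
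\end{abstract}

\section{INTRODUCTION}

Keeping the learning rate of stochastic gradient descent (SGD) large after the training loss has leveled off often improves the final testing loss. \citet{RMY} explained this with the overparameterized regression model $y=\|w\|^\gamma w^\top x$, where $\gamma$ plays the role of depth. Their main result (Theorem 3.4 there) concerns an effective ODE on the manifold of training minima. For Gaussian data and with high probability, this ODE converges to the minimum norm solution $w^\dagger$, and for $\gamma>1/2$ the convergence is exponential. The ODE is obtained by replacing SGD with a diffusion and then assuming that the motion normal to the manifold is at equilibrium. The errors of these two replacements are not estimated, and the authors name the discrete-time analysis as an open problem.

Two features of the model make that analysis possible:
\begin{itemize}[leftmargin=*]
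\item A scalar function of $w$ is conserved by the gradient flow of every mini-batch loss, whatever the labels. It records the position along the manifold, and SGD changes it only at second order in the step.
\item The component of $w$ orthogonal to the data is updated multiplicatively. Approximation errors therefore perturb its rate of decay and leave no error floor.
\end{itemize}

We use these features to follow the SGD iterates through all of training. Here is a special case of the outcome. Take $n\le d/2$ Gaussian samples in $\R^d$ with ground truth predictor $\alpha^*$, batch size $b=o(n/\log n)$, and label noise $\pm\sigma$. Let $h$ be the large learning rate, in units where the stability threshold at $w^\dagger$ is $2+o(1)$. If the rate is decayed after $T$ steps, then under the conditions of Section~\ref{sec:main} SGD converges with high probability to an interpolator $w_\infty$ with
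\begin{equation}\label{eq:headline}
\log\frac{\|w_\infty-w^\dagger\|}{\|w^\dagger\|}
=-\big(1+O(\delta)+o(1)\big)\,\frac{\gamma}{1+\gamma}\,\frac{h^2}{2-h}\,\frac{b\sigma^2}{n\|\alpha^*\|^2}\,T+O(1).
\end{equation}
Here $o(1)$ refers to $n\to\infty$, and $\delta$ is of order $\sqrt h\,\sigma/\|\alpha^*\|$ up to logarithmic factors. The continuous-time theory gives $2$ in place of $2-h$.

\subsection{Contribution}
\begin{itemize}[leftmargin=*]
\item We derive effective dynamics at a finite learning rate, for any batch size, and prove that SGD follows them (Theorems~\ref{thm:I} and~\ref{thm:track}). The initialization need not be near the manifold, and the data need not be random.
\item We prove exponential convergence for every $\gamma>0$ and determine the exponent up to a factor $1+O(\delta)$ (Theorems~\ref{thm:II} and~\ref{thm:III}). The lower bound shows that a late decay is necessary as well as sufficient. The noise condition depends on the target accuracy only through an iterated logarithm.
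\item We show that selection of $w^\dagger$ can fail, locate the solution selected instead, and compute the exact law of the deciding statistic for Gaussian data (Theorem~\ref{thm:II} and Proposition~\ref{prop:gauss}).
\end{itemize}

\subsection{Related Works}

\paragraph*{Implicit Regularization.}
\citet{Blanc} related label noise to the trace of the Hessian. \citet{LWA} proved that, as the learning rate tends to zero, SGD follows the gradient flow of this trace along the manifold on bounded intervals of rescaled time. Global convergence of that flow is known for certain two-layer networks \citep{Gatmiry} and for matrix sensing \citep{SS}. This limit does not give a rate at a prescribed learning rate. Discrete analyses of other specific models appear in \citet{HaoChen} and \citet{Zhang}.

The closest general result at finite learning rates is that of \citet{DML}. Starting near a minimizer, they show that some iterate is close to an approximate stationary point of a regularized loss. Their class of models is far wider than ours. They require $\eta\sigma^2/b$ to be polynomially small in the target accuracy, with constants polynomial in $n$ and $d$, and mini-batch sampling noise is negligible in their regime. For the present model we control the whole trajectory and its limit from both sides and remove these polynomial dependences. We also cover the regime where sampling noise changes the drift at leading order. Their regularizer is the full-batch case of our drift. In a scalar two-factor model, \citet{Hofmann} found a finite-step amplification of the label noise drift of the same form as $1/(2-h)$. Attraction of SGD to invariant subspaces was studied through diffusions by \citet{Chen}.

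\paragraph*{SGD Scheduling.}
\citet{LWM} proved a generalization benefit of a large initial learning rate. \citet{FSL} study warmup-stable-decay schedules in kernel regression, and \citet{Das} study the time scales on which training forgets its initialization. In our setting \eqref{eq:headline} identifies such a time scale together with its constant.

\paragraph*{Techniques.}
Our coordinates come from writing gradient flow as a time-warped mirror flow, an idea of \citet{Azulay} developed further by \citet{Vega}. The breaking of conservation laws by finite steps is a theme of \citet{Kunin} and \citet{Hofmann}. We also use perturbed test functions \citep{Kushner}, exponential drift bounds \citep{Hajek}, and the monotonicity of the covariance operator of least-squares SGD \citep{Jain}. The versions we need are proved below.

\section{MOTIVATING OBSERVATIONS}

Two calculations guide the analysis. Let $X=(x_1,\dots,x_n)\in\R^{d\times n}$ be the data matrix and $\cX$ its column space. Let $P$ and $P_\perp$ be the orthogonal projections onto $\cX$ and $\cX^\perp$. Write $\bar w=w/\|w\|$. The predictor $\alpha(w)=\|w\|^\gamma w$ has Jacobian
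\[
A(w)=\|w\|^\gamma(I+\gamma\bar w\bar w^\top).
\]

\subsection{Observations from a Single Step}

Every SGD step has the form $w'=w-A(w)g$ with $g\in\cX$. With $q=\|w\|^{\gamma-1}g$ and $\pi=\bar w^\top q$, we have exactly
\begin{equation}\label{eq:exact}
P_\perp w'=(1-\gamma\pi)P_\perp w,\qquad
\|w'\|^2=\|w\|^2\big[(1-(1+\gamma)\pi)^2+\|q\|^2-\pi^2\big].
\end{equation}
Define
\[
u(w)=\log\|P_\perp w\|-\frac{\gamma}{1+\gamma}\log\|w\|.
\]
On expanding the logarithms in \eqref{eq:exact} for small $q$, the linear terms cancel:
\begin{equation}\label{eq:du}
u(w')-u(w)=-\frac{\gamma}{2(1+\gamma)}\big(\|q\|^2-(\gamma+2)\pi^2\big)+O(\|q\|^3).
\end{equation}
The implied constant depends only on $\gamma$, however small $P_\perp w$ is. For $\gamma=0$ the component $P_\perp w$ never moves, so we assume $\gamma>0$.

\subsection{Intuitive Cause of a Threshold}

By \eqref{eq:du}, a step nearly orthogonal to $w$ lowers $u$, and a step aligned with $w$ raises it. Label noise produces steps in the directions $x_i$. It should thus push $P_\perp w$ to zero when $\|X\|_F^2>(\gamma+2)\|X^\top\bar w\|^2$, and away from zero when the inequality is reversed. At a large learning rate the residuals are comparable to the label noise, and their contribution to \eqref{eq:du} must be computed as well.

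\section{THE MODEL IN DISCRETE TIME}

\subsection{Model Settings}

Let $d>n$, let $X$ have full column rank, and let $y=X^\top\alpha^*\ne0$. The minima manifold is $\cM=\{w:X^\top\alpha(w)=y\}$. Its point of least norm, $w^\dagger$, has predictor $\alpha^\dagger=P\alpha^*$. The testing loss for standard Gaussian inputs is $\cL(w)=\frac12\|\alpha(w)-\alpha^*\|^2$.

Fix a batch size $1\le b\le n$. For $S\subset[n]$ of size $b$, put $\hat\cL_S(w)=\frac1{2b}\|X_S^\top\alpha(w)-y_S\|^2$. SGD with label noise is the iteration
\begin{equation}\label{eq:sgd}
w_{k+1}=w_k-\frac{\eta_k}{b}A(w_k)X_{S_k}\big(X_{S_k}^\top\alpha(w_k)-y_{S_k}-\xi_k\big),
\end{equation}
where the subsets $S_k$ and the vectors $\xi_k\in\{-\sigma,\sigma\}^b$ are uniform and all independent, and $\sigma>0$. The initialization is $w_\ini$ and the largest learning rate is $\eta_L$. With $m=\|X\|_F^2/n$, the relevant dimensionless quantities are
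\begin{gather*}
N=\frac nb,\qquad h_k=\frac{\eta_km\|w^\dagger\|^{2\gamma}}{b},\qquad
h=\frac{\eta_Lm\|w^\dagger\|^{2\gamma}}{b},\qquad
\nu^2=\frac{b\sigma^2}{m\|\alpha^\dagger\|^2},\\
\epsilon=Nh\nu^2=\frac{n\eta_L\sigma^2}{b\|w^\dagger\|^2},\qquad
\Gamma=\frac{(\gamma+2)\|y\|^2}{\|X\|_F^2\|\alpha^\dagger\|^2}.
\end{gather*}
The number $\epsilon$ measures the squared fluctuation of SGD around $\cM$, relative to $\|w^\dagger\|^2$.

Divide $w$ by $\|w^\dagger\|$, divide $X$ by $\sqrt m$, and divide $y$ and $\xi_k$ by $\sqrt m\|\alpha^\dagger\|$. \emph{We work in these units unless stated otherwise.} Then $a:=w^\dagger=\alpha^\dagger$ is a unit vector, $\|X\|_F^2=n$, $\|\xi_k\|=\nu$, and \eqref{eq:sgd} holds with $h_k$ in place of $\eta_k/b$.

\subsection{Coordinates}

By \eqref{eq:exact}, the iterates stay in $\cX\oplus\R z$, where $z=P_\perp w_\ini/\|P_\perp w_\ini\|$. For each $u\in\R$, exactly one point $w^\circ(u)$ of $\cM\cap(\cX+\R_{>0}z)$ has coordinate $u$. Its norm $r=\rr(u)>1$ and the point itself are given by
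\begin{equation}\label{eq:curve}
e^{2u}=r^{2/(1+\gamma)}\big(1-r^{-2-2\gamma}\big),\qquad
w^\circ(u)=r^{-\gamma}a+r^{\gamma/(1+\gamma)}e^uz.
\end{equation}
The minimum norm solution corresponds to $u=-\infty$ and $r=1$. To measure the distance from $w$ to $w^\circ(u(w))$, put
\begin{equation}\label{eq:V}
\begin{gathered}
\theta(w)=\|w\|^{-\gamma/(1+\gamma)}w,\qquad p=(1+\gamma)^2,\qquad \Phi(\theta)=\frac{\|\theta\|^{p+1}}{p+1},\\
V(w)=\Phi(\theta)-\Phi(\theta^\circ)-a^\top(\theta-\theta^\circ),
\end{gathered}
\end{equation}
where $\theta=\theta(w)$ and $\theta^\circ=\theta(w^\circ(u(w)))$. We abbreviate $u_k=u(w_k)$ and $V_k=V(w_k)$, and likewise $u_\ini$ and $V_\ini$.

\subsection{Main Results}\label{sec:main}

Fix $\gamma>0$ and an arbitrary $R\ge2$. All constants, including those implicit in $O(\cdot)$ and $\asymp$, are positive and depend only on $(\gamma,R)$. The constants $c_0,\delta_0$ below are sufficiently small and $C_0$ is sufficiently large. We assume the following throughout.
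\begin{enumerate}[label=(A\arabic*),leftmargin=*]
\item \emph{Scales.} The condition number of $X^\top X$ is at most $R$, and $R^{-1}\le\|P_\perp w_\ini\|\le\|w_\ini\|\le R$.
\item \emph{Stability.} For some $\mu\in[1/R,1)$, the inequality $\eta_L\|\nabla^2\hat\cL_S(w)\|\le2(1-\mu)$ holds, in the original units, for all batches $S$ and all $w\in\cM$ with
\[
\|w\|/\|w^\dagger\|\le r_+:=\max\big\{\rr(u_\ini),(\Gamma/\mu)^{1/(2+2\gamma)}\big\}+1/R.
\]
\item \emph{Noise level.} For some $\delta\in(0,\delta_0]$ and $\ell\ge\log(1/\delta)$, we have $\epsilon\le c_0\delta^2/\ell^3$.
\end{enumerate}
Every full-rank $X$ and every $w_\ini\notin\cX$ satisfy (A1) for some $R$. The parameter $\delta$ will be the error in the \emph{exponent}, and $\ell$ controls the failure probability. Set $v=\delta^2/\ell$.

As in \citet{RMY}, training has three phases.
\begin{enumerate}[label=\Roman*.]
\item \textbf{Approach to the manifold.} Starting from $w_\ini$, take $T_0=\lceil C_0N\ell/h_W\rceil$ steps of size $h_W=\min\{h,c_0\delta/\ell\}$. This is a warm-up when $h$ is large. The clock is then reset, so that the resulting point is $w_0$.
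\item \textbf{Large learning rate.} Take $h_k=h$ for $0\le k<T$.
\item \textbf{Decay.} Continue with deterministic steps $h\ge h_T\ge h_{T+1}\ge\dots>0$.
\end{enumerate}
Motion along $\cM$ takes place in the slow time
\[
t_k=\sum_{0\le j<k}s_j,\qquad s_j=h_j^2\nu^2.
\]

\subsubsection{Phase I}

The first phase fits the data and leaves $u$ almost unchanged.

\begin{theorem}\label{thm:I}
With probability at least $1-Ce^{-\ell}$, we have $z^\top w_0>0$, $V_0\le v/2$ and $|u_0-u_\ini|\le\delta$.
\end{theorem}

The proof is in Appendix~\ref{app:I}. Since $|u_\ini|\le C$, the iterate is still at a distance of order one from $w^\dagger$.

\subsubsection{Phase II}

\paragraph{Fluctuations Normal to the Manifold.}
For $r\ge1$ define the following operators on $\cX$:
\[
M=r^{2\gamma}I+\gamma(\gamma+2)r^{-2}aa^\top,\qquad
K_S=M^{1/2}X_SX_S^\top M^{1/2},\qquad K=\E_SK_S.
\]
Up to scaling, $K_S$ is the mini-batch Hessian on the normal space at a point of $\cM$ with norm $r$. For a step size $h'$, let $\Sigma=\Sigma(r,h')$ be the symmetric solution of
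\begin{equation}\label{eq:Sigma}
K\Sigma+\Sigma K-h'\,\E_S[K_S\Sigma K_S]=2K.
\end{equation}
This is the equation for the rescaled stationary covariance of linearized SGD. We use it only as a definition and never assume that the iterates are stationary.

\paragraph{Effective Dynamics along the Manifold.}
The drift of $u$ is $-G$, where
\begin{equation}\label{eq:G}
G(r,h')=\frac{\tr(\Sigma\,\partial_rK)}{4(1+\gamma)\,b\,r}.
\end{equation}

\begin{lemma}\label{lem:G}
On $[1,r_+]\times(0,h]$, equation \eqref{eq:Sigma} has a unique solution, $G$ is bounded by $C$ and $C$-Lipschitz, and
\begin{equation}\label{eq:Gbounds}
r^{2+2\gamma}-\frac\Gamma\mu\ \le\ \frac{2(1+\gamma)}{\gamma}\,r^4\,G(r,h')\ \le\ \frac{r^{2+2\gamma}}\mu-\Gamma.
\end{equation}
\end{lemma}

With a constant $C_\star$ fixed in the proof, define two deterministic sequences by
\begin{equation}\label{eq:upm}
u_0^\pm=u_\ini,\qquad u_{k+1}^\pm=u_k^\pm-s_k\big(G(\rr(u_k^\pm),h_k)\mp C_\star\delta\big).
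\end{equation}
They enclose the SGD trajectory during Phases II and III.

\begin{theorem}\label{thm:track}
The sequences \eqref{eq:upm} satisfy $\rr(u_k^\pm)\le r_+-1/(2R)$ for all $k$. For every horizon $T^*\le\infty$, with probability at least $1-C(1+t_{T^*})e^{-\ell}$, all integers $0\le k\le T^*$ satisfy
\[
\|w_k-w^\circ(u_k)\|\le C\delta,\qquad u_k^--13\delta\le u_k\le u_k^++13\delta.
\]
\end{theorem}

Solving the scalar recursions gives our main result.

\begin{theorem}\label{thm:II}
With probability at least $1-C(1+t_T)e^{-\ell}$, the following hold for all $0\le k\le T$.
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item If $\Gamma\le\mu-1/R$, then $G(1,h)\ge c$ and
\[
\big|\log\|P_\perp w_k\|+G(1,h)\,t_k\big|\le C(1+\delta t_k).
\]
\item If $\Gamma\ge1/\mu+1/R$, then
\[
\dist\big(\|\alpha(w_k)\|^2,\,[\mu\Gamma,\Gamma/\mu]\big)\le C(\delta+e^{-ct_k}).
\]
Since $\mu\Gamma\ge1+R^{-2}$ and $\|\alpha^\dagger\|=1$, SGD settles away from the minimum norm solution.
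\end{enumerate}
\end{theorem}

For small learning rates $\mu$ can be taken arbitrarily close to $1$, so the threshold is exactly $\Gamma=1$. Moreover, (A1) gives $\Gamma\le(\gamma+2)R/n$. Hence, for any margin $\mu\ge2/R$, case (a) applies to all data satisfying (A1) once $n\ge(\gamma+2)R^2$. For Gaussian data we can be more precise.

\begin{proposition}\label{prop:gauss}
In the original units, let $X$ have independent $\mathcal N(0,1)$ entries and let $\alpha^*\neq0$ be deterministic.
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item For all $2\le n<d$,
\[
\frac{\Gamma}{\gamma+2}\sim\mathrm{Beta}\Big(\frac d2,\frac{(n-1)d}2\Big),
\]
and $\Gamma=\gamma+2$ for $n=1$. In particular, $\Gamma\to(\gamma+2)/n$ in probability as $d\to\infty$ with $n$ fixed.
\item Let $n\to\infty$ with $n\le d/2$ and $b\log n=o(n)$. With probability tending to one, $X^\top X$ has condition number at most $35$, $\Gamma=o(1)$, and $N\nu^2=(1+o(1))\sigma^2/\|\alpha^*\|^2$. On the same event, whenever (A1) and (A2) hold,
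\[
G(r,h)=\frac{\gamma\,r^{2\gamma-2}}{(1+\gamma)(2-hr^{2\gamma})}+o(1)\qquad\text{uniformly on }[1,r_+].
\]
\end{enumerate}
\end{proposition}

\begin{remark}
These statements compare with earlier ones as follows.
\begin{itemize}[leftmargin=*]
\item At $h'=0$ we have $\Sigma=I$, and \eqref{eq:G} is the Hessian-trace drift of \citet{LWA} and \citet{RMY} in the coordinate $u$. The sufficient condition $\|X\|_F^2\ge(\gamma+2)\|X\|^2$ of \citet{RMY} implies $\Gamma\le1$. Their probability estimate takes $n$ large, and part (i) shows that in high dimension the transition is at $n=\gamma+2$.
\item For $b=n$ we have $\Sigma=(I-hK/2)^{-1}$, so that $\tr(\Sigma\,\partial_rK)=-\frac2h\partial_r\tr\log(I-hK/2)$. This is the regularizer of \citet{DML}. For $b\ll n$ we have $\|K\|=O(b/n)$, and that formula would give almost no correction to the Hessian trace. The factor $(2-hr^{2\gamma})^{-1}$ in part (ii) comes from sampling noise.
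\item In part (ii), $\epsilon=(1+o(1))h\sigma^2/\|\alpha^*\|^2$. Thus (A3) allows $h$ and the noise-to-signal ratio to stay constant as $n$ and $d$ grow.
\end{itemize}
\end{remark}

The proofs are in Appendix~\ref{app:II}. The main step subtracts from $u$ a quadratic form in the residuals, chosen so that the expected increment no longer depends on the residuals at leading order.

\subsubsection{Phase III}

The decay removes the fluctuations and preserves the progress of Phase II.

\begin{theorem}\label{thm:III}
Suppose that $\sum_{k\ge T}h_k=\infty$ and $\sum_{k\ge T}s_k\le1$. With probability at least $1-C(1+t_T)e^{-\ell}$, the iterates converge to a point $w_\infty\in\cM$ with the following properties. In case (a) of Theorem~\ref{thm:II},
\[
C^{-1}e^{-(G(1,h)+C\delta)t_T}\le\|w_\infty-w^\dagger\|\le Ce^{-(G(1,h)-C\delta)t_T}.
\]
In case (b), $\dist(\|\alpha(w_\infty)\|^2,[\mu\Gamma,\Gamma/\mu])\le C(\delta+e^{-ct_T})$.
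\end{theorem}

The proof is in Appendix~\ref{app:III}. One admissible schedule is $h_{T+j}=h/(1+j/N)$, for which $\sum_{k\ge T}s_k\le4\epsilon$. Theorem~\ref{thm:III} and Proposition~\ref{prop:gauss}(ii) give \eqref{eq:headline}.

In case (a), reaching a small distance $\mathrm{tol}$ from $w^\dagger$ takes $t_T\asymp\log(1/\mathrm{tol})$. For a fixed failure probability we may keep $\delta$ constant and take $\ell=\log\log(1/\mathrm{tol})+O(1)$. This is the only way in which the target accuracy enters (A3).

For the testing loss, write $\alpha(w_\infty)=\alpha^\dagger+\zeta z$, where $\zeta\asymp\|w_\infty-w^\dagger\|$ by \eqref{eq:curve}. Then $\cL(w_\infty)-\cL(w^\dagger)=\zeta^2/2-\zeta z^\top\alpha^*$. Reflecting $P_\perp w_\ini$ reverses $z$ and leaves $\zeta$ unchanged. Averaged over the two mirror initializations, the excess testing loss is therefore $\zeta^2/2$, which in case (a) falls with twice the exponent above.

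\section{DISCUSSIONS}

In the model of \citet{RMY}, the benefit of late decay holds for SGD itself and has a computable exponent. Learning rates near the stability threshold increase this exponent beyond its continuous-time value. When there are too few samples for the depth, the same mechanism selects an interpolator of larger norm.

The analysis has limits. It uses the radial structure of the model, its constants depend on the condition number of the data, and it needs $\epsilon$ to be small. The constant-rate phase may last for a slow time as long as $\exp(c(\delta^2/\epsilon)^{1/3})$, but we make no claim about running it forever. For $\mu\le\Gamma\le1/\mu$, Theorem~\ref{thm:track} still applies, but the sign of $G$ must be read from \eqref{eq:Sigma}. The case of $\epsilon$ of order one, where the two time scales merge, remains open.

\appendix

\section{PROOFS FOR PHASE I}\label{app:I}

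We begin with estimates used in all three phases. Matrix norms are operator norms. We write $\E_k$ for expectation given the history up to $w_k$, and $\Delta$ for the increment from $k$ to $k+1$. Put
\[
f_k=P\alpha(w_k)-a,\quad \rho_k=X_{S_k}^\top f_k,\quad e_k=\rho_k-\xi_k,\quad g_k=X_{S_k}e_k,\quad L_k=\E_k\|\rho_k\|^2.
\]
Then $\Delta w_k=-h_kA(w_k)g_k$. Let $H_S=X_SX_S^\top$ and $H=\E_SH_S=XX^\top/N$, viewed as operators on $\cX$. The eigenvalues of $X^\top X$ have mean $1$, so by (A1) they lie in $[1/R,R]$. Consequently
\begin{equation}\label{eq:H}
\|H_S\|\le R,\qquad \frac{I}{RN}\preceq H\preceq\frac{RI}N,\qquad \tr H=b,\qquad(\gamma+2)a^\top Ha=b\Gamma,
\end{equation}
and
\begin{equation}\label{eq:moments}
L_k\asymp\frac{\|f_k\|^2}N,\qquad \E_kg_k=Hf_k,\qquad \E_kg_kg_k^\top=\E_S[H_Sf_kf_k^\top H_S]+\frac{\nu^2}bH.
\end{equation}

At a point $w\in\cM$ of norm $r$ we have $P\bar w=r^{-1-\gamma}a$, so $PA(w)^2P=M$. The Hessian of $\hat\cL_S$ there is $AH_SA/b$. Thus (A2) says that
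\begin{equation}\label{eq:stab}
h\|X_S^\top MX_S\|=h\|K_S\|\le2(1-\mu)\qquad(1\le r\le r_+).
\end{equation}
Since $K_S$ has rank $b$ and $\tr K\ge br^{2\gamma}$, it follows that $hr^{2\gamma}\le2(1-\mu)$. In particular $h\le2$, $h_k\nu^2\le\epsilon/N$ and $s_k\le2\epsilon$. Also $\Gamma\le\gamma+2$, $|u_\ini|\le C$, $V_\ini\le C$ and $r_+\le C$.

The right side of the first equation in \eqref{eq:curve} vanishes at $r=1$ and has positive derivative on $[1,\infty)$. Hence $\rr$ is a smooth function of $e^{2u}$, including at $0$, and for $u\le C$,
\begin{equation}\label{eq:r}
\rr(u)-1\asymp \rr'(u)\asymp e^{2u},\qquad \|w^\circ(u)-w^\dagger\|\asymp e^u.
\end{equation}

We work in two subsets of $\cX+\R_{>0}z$:
\[
\cU_1=\{|u-u_\ini|\le1,\ V\le V_\ini+3\},\qquad \cU_2=\{\rr(u)\le r_+,\ V\le v\}.
\]

\begin{lemma}\label{lem:geom}
On $\cU_1\cup\cU_2$, with $w^\circ=w^\circ(u(w))$ and $f=P\alpha(w)-a$, we have
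\[
\|w\|\asymp1,\qquad \|f\|^2\asymp V,\qquad \|w-w^\circ\|+\|\alpha(w)-\alpha(w^\circ)\|\le C\sqrt V.
\]
As a function on $\cX\oplus\R z$, $V$ satisfies $\nabla_\theta V=\alpha(w)-\alpha(w^\circ)$. Its first three derivatives in $w$ are bounded by $C$ within distance $c$ of $\cU_1\cup\cU_2$.
\end{lemma}

\begin{proof}
We have $\nabla\Phi(\theta)=\alpha(w)$ and $\nabla^2\Phi(\theta)=\|\theta\|^{p-1}(I+(p-1)\bar w\bar w^\top)$. Both $\theta$ and $\theta^\circ$ have $z$-component $e^u$, so $\theta-\theta^\circ\in\cX$. Since $P\nabla\Phi(\theta^\circ)=a$, the function $V$ is the Bregman divergence
\[
V=\int_0^1(1-x)\,(\theta-\theta^\circ)^\top\nabla^2\Phi\big(\theta^\circ+x(\theta-\theta^\circ)\big)(\theta-\theta^\circ)\,dx.
\]
On both sets $1\le\|\theta^\circ\|\le C$ and $C\ge V\ge\Phi(\theta)-\|\theta\|-C$, so $\|\theta\|\le C$. The Hessian in the integral is therefore at most $CI$. It is at least $cI$ for $x\le c$, where its argument has norm at least $1/2$. Thus $V\asymp\|\theta-\theta^\circ\|^2$. It follows that $\|\theta\|\ge1/2$ on $\cU_2$, while $\|\theta\|\ge e^u\ge c$ on $\cU_1$.

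The maps $\theta\mapsto w=\|\theta\|^\gamma\theta$ and $\theta\mapsto\alpha$ are Lipschitz on bounded sets. This gives the third estimate and $\|f\|\le C\sqrt V$. Convexity gives $f^\top(\theta-\theta^\circ)\ge V$, so $\|f\|\ge c\sqrt V$.

Finally, $V=\Phi(\theta)-a^\top\theta-\phi(z^\top\theta)$, where $\phi(x)$ is the minimum of $\Phi-a^\top(\cdot)$ over $\cX+xz$. By \eqref{eq:curve}, $\phi$ is smooth on $\R$ and depends only on $\gamma$. The minimum for $x=e^u$ is attained at $\theta^\circ$, so $\phi'(e^u)=z^\top\alpha(w^\circ)$. This proves the gradient formula. It also expresses $V$, away from $w=0$, as a fixed smooth function of $\|w\|^2$, $a^\top w$ and $z^\top w$. The derivative bounds follow and do not depend on the dimension.
\end{proof}

Call step $k$ \emph{regular} if either $w_k\in\cU_1$ and $h_k=h_W$, or $w_k\in\cU_2$ and $h_k\le h$. A regular step has $h_k\|e_k\|\le C\delta$, so by \eqref{eq:exact} it preserves $z^\top w>0$. Define
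\[
J=\frac{\partial_rM}{4(1+\gamma)r}=\frac{\gamma}{2(1+\gamma)}\big(r^{2\gamma-2}I-(\gamma+2)r^{-4}aa^\top\big).
\]

\begin{lemma}\label{lem:step}
For a regular step, evaluate $M$ and $J$ at $r=\rr(u_k)$ and put $\iota_k=\sqrt{V_k}+h_k\|e_k\|$. Then
\begin{align}
\Delta u_k&=-h_k^2g_k^\top Jg_k+O(\iota_kh_k^2\|e_k\|^2),\label{eq:stepu}\\
\Delta f_k&=-h_k(M+F_k)g_k+O(h_k^2\|e_k\|^2),\label{eq:stepf}\\
\Delta V_k&\le-c_1h_k\|\rho_k\|^2+\psi_kh_k\xi_k^\top\rho_k+C_1s_k.\label{eq:stepV}
\end{align}
Here $F_k$ and $\psi_k$ are determined by $w_k$ and $h_k$, with $\|F_k\|\le C\sqrt{V_k}$ and $|\psi_k|\le C$. Moreover,
\begin{equation}\label{eq:crude}
|\Delta u_k|+h_k|\Delta V_k|\le Ch_k^2(\|\rho_k\|^2+\nu^2).
\end{equation}
\end{lemma}

\begin{proof}
Apply \eqref{eq:du} with $g=h_kg_k$, and replace $w_k$ by $w^\circ(u_k)$ in the coefficients using Lemma~\ref{lem:geom}. This gives \eqref{eq:stepu}. Taylor expansion of $\alpha$ gives \eqref{eq:stepf} with $F_k=PA(w_k)^2P-M$.

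Let $\tau=\|w_k\|^{\gamma^2/(1+\gamma)}\asymp1$. The Jacobian of $\theta$ is $D\theta=\|w\|^{-\gamma/(1+\gamma)}(I-\frac\gamma{1+\gamma}\bar w\bar w^\top)$. Hence at $w_k$,
\[
(D\theta)A=\tau I,\qquad \tau\nabla^2\Phi=A^2.
\]
For $g\in\cX$ we have $\nabla_\theta^2V[g,g]=g^\top\nabla^2\Phi\,g$. The chain rule and $\|\nabla_\theta V\|\le C\sqrt V$ now give
\[
\nabla_wV\cdot Ag=\tau f_k^\top g,\qquad
\nabla_w^2V[Ag,Ag]=\tau g^\top Mg+O(\sqrt{V_k}\|g\|^2).
\]
Therefore
\begin{equation}\label{eq:Vexp}
\Delta V_k=\tau h_k\Big(-e_k^\top\rho_k+\frac{h_k}2g_k^\top Mg_k+O(\iota_kh_k\|e_k\|^2)\Big).
\end{equation}
The last two terms in the bracket sum to at most $\vartheta\|e_k\|^2$, where $\vartheta=\min\{1-\mu/2,Ch_k\}$. On $\cU_2$ this follows from \eqref{eq:stab} and $\iota_k\le C\delta$. On $\cU_1$ it follows from $Ch_W\le1/2$. The identity
\[
-e_k^\top\rho_k+\vartheta\|e_k\|^2=-(1-\vartheta)\|\rho_k\|^2+(1-2\vartheta)\xi_k^\top\rho_k+\vartheta\nu^2
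\]
then proves \eqref{eq:stepV}. The bound \eqref{eq:crude} follows from \eqref{eq:stepu} and \eqref{eq:Vexp}.
\end{proof}

Our exit estimates rest on the following drift bound, in the spirit of \citet{Hajek}.

\begin{lemma}\label{lem:barrier}
Let $(Z_k)$ be adapted, $\kappa$ a stopping time, $\beta,\lambda>0$, and $\omega_k\ge0$ deterministic and summable. Suppose that $Z_0\le\lambda$ and that, on $\{k<\kappa\}$,
\[
\Delta Z_k\le D_k,\qquad\beta|D_k|\le1,\qquad \E_kD_k+\beta\E_kD_k^2\le\omega_k\mathbf 1\{Z_k\le\lambda\}.
\]
Then $\mathbb P(\exists k\le\kappa:Z_k\ge2\lambda)\le(1+\beta\sum_k\omega_k)e^{-\beta\lambda}$.
\end{lemma}

\begin{proof}
Since $e^x\le1+x+x^2$ for $|x|\le1$, we have $\E_ke^{\beta Z_{k+1}}\le e^{\beta Z_k}+\beta\omega_ke^{\beta\lambda}$ on $\{k<\kappa\}$. Hence $e^{\beta Z_{k\wedge\kappa}}+\beta e^{\beta\lambda}\sum_{j\ge k}\omega_j$ is a nonnegative supermartingale. Apply the maximal inequality at level $e^{2\beta\lambda}$.
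\end{proof}

\begin{lemma}\label{lem:confine}
Let $\lambda\in\{v/4,v/2\}$. Suppose that SGD starts with $V\le\lambda$ and that all steps before a stopping time $\kappa\le T^*$ are regular. Then
\[
\mathbb P(\exists k\le\kappa:V_k\ge2\lambda)\le C\Big(1+\sum_{k<T^*}s_k\Big)e^{-\ell}.
\]
\end{lemma}

\begin{proof}
We may also stop when $V_k\ge2\lambda$, so that $\|\rho_k\|^2\le C\lambda$ before stopping. By (A3), $\epsilon\le4c_0\lambda/\ell^2$. Take $\beta=5\ell/\lambda$ and, for a small constant $c_2\le c_1$,
\[
D_k=-\frac{c_2}\ell h_k\|\rho_k\|^2+\psi_kh_k\xi_k^\top\rho_k+C_1s_k.
\]
Then $\Delta V_k\le D_k$ by \eqref{eq:stepV}, and $\beta|D_k|\le C(c_2+\sqrt{c_0})$. Also
\[
\beta\E_kD_k^2\le\frac{C\ell}\lambda\Big(\frac{c_2^2}{\ell^2}h_k^2\lambda L_k+h_k^2\nu^2L_k+s_k^2\Big)
\le C(c_2^2+c_0)\frac{h_kL_k}\ell+Cs_k.
\]
Choose $c_2$ small and then $c_0$ small. We obtain $\beta|D_k|\le1$ and
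\[
\E_kD_k+\beta\E_kD_k^2\le-\frac{c_2}{2\ell}h_kL_k+Cs_k.
\]
If $V_k>\lambda$, then $L_k\ge c\lambda/N$, whereas $s_k\le h_k\epsilon/N\le4c_0h_k\lambda/(\ell^2N)$. The right side is then nonpositive. Apply Lemma~\ref{lem:barrier} with $\omega_k=Cs_k\mathbf 1\{k<T^*\}$, noting that $\beta\lambda=5\ell$ and $\beta\le20\ell^2/\delta^2\le20e^{4\ell}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:I}]
In this proof only, number the iterates of Phase I by $0,\dots,T_0$. Note that $T_0h_W^2\nu^2\le(C_0\ell+2)\epsilon$, which is at most $Cc_0\delta^2$. Let $\kappa$ be the minimum of $T_0$ and the first exit time from $\cU_1$.

\emph{The iterates stay in $\cU_1$.} Put
\[
Z_k=V_k-V_\ini+\frac{c_1h_W}2\sum_{j<k}\|\rho_j\|^2-C_1kh_W^2\nu^2,\qquad
D_k=-\frac{c_1h_W}2\|\rho_k\|^2+\psi_kh_W\xi_k^\top\rho_k.
\]
For $k<\kappa$ we have $\Delta Z_k\le D_k$, $\|\rho_k\|\le C$, and $\ell|D_k|\le C\ell h_W(1+\nu)\le1$. Furthermore,
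\[
\E_kD_k+\ell\,\E_kD_k^2\le h_WL_k\big(-c_1/2+C\ell(h_W+\epsilon)\big)\le0.
\]
Lemma~\ref{lem:barrier} with $\beta=\ell$, $\lambda=1$ and $\omega_k=0$ shows that, with probability at least $1-e^{-\ell}$, $Z_k<2$ for all $k\le\kappa$. On this event $V_k<V_\ini+3$ and $h_W\sum_{j<k}\|\rho_j\|^2\le C$. By \eqref{eq:crude},
\[
|u_k-u_\ini|\le C(h_W+T_0h_W^2\nu^2)\le\delta\qquad(k\le\kappa).
\]
So no exit occurs up to time $T_0$.

\emph{The iterates reach $\{V\le v/4\}$.} Let $\kappa'$ be the hitting time of this set. For $k<\kappa\wedge\kappa'$, \eqref{eq:stepV} and $\epsilon\le4c_0V_k$ give $\E_kV_{k+1}\le(1-c_3h_W/N)V_k$. By Markov's inequality, the probability of neither leaving $\cU_1$ nor hitting the set by time $T_0$ is at most
\[
4V_\ini v^{-1}e^{-c_3C_0\ell}\le Ce^{-\ell}.
\]
Here we took $C_0=4/c_3$, which does not depend on $c_0$, and used $v^{-1}\le e^{3\ell}$.

Finally, apply Lemma~\ref{lem:confine} with $\lambda=v/4$, conditionally on the history at time $\kappa'$. Outside a further event of probability $Ce^{-\ell}$, we get $V_{T_0}<v/2$.
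\end{proof}

\section{PROOFS FOR PHASE II}\label{app:II}

\subsection{Proof of Lemma~\ref{lem:G}}

Fix $(r,h')\in[1,r_+]\times(0,h]$. On symmetric operators $Y$ on $\cX$, define
\[
\cA Y=KY+YK-h'\E_S[K_SYK_S].
\]
This map is self-adjoint for the trace inner product. By \eqref{eq:stab}, $h'K_S^2\preceq2(1-\mu)K_S$, and so
\begin{equation}\label{eq:AI}
2\mu K\preceq\cA I\preceq2K.
\end{equation}
The map $\mathcal TY=Y-h'\cA Y=\E_S[(I-h'K_S)Y(I-h'K_S)]$ preserves the semidefinite order. Since $K\succeq I/(RN)$, it satisfies
\[
\|\mathcal TY\|\le\|\mathcal TI\|\,\|Y\|\le\Big(1-\frac{2\mu h'}{RN}\Big)\|Y\|.
\]
Therefore $\cA^{-1}=h'\sum_{j\ge0}\mathcal T^j$ exists, preserves order, and obeys
\begin{equation}\label{eq:Ainv}
\|\cA^{-1}Y\|\le CN\|Y\|.
\end{equation}
Thus $\Sigma=2\cA^{-1}K$ is the unique solution of \eqref{eq:Sigma}, and \eqref{eq:AI} gives $I\preceq\Sigma\preceq I/\mu$. It follows that
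\[
\Omega:=\tfrac12(K\Sigma+\Sigma K)=K+\tfrac{h'}2\E_S[K_S\Sigma K_S]\qquad\text{satisfies}\qquad K\preceq\Omega\preceq K/\mu.
\]

Put $\tilde J=M^{-1/2}JM^{-1/2}$. The operators $M(r)$ commute with one another, so $\partial_rK=2(1+\gamma)r(\tilde JK+K\tilde J)$. Hence
\begin{equation}\label{eq:Gtrace}
bG=\tr(\tilde J\Omega)=\tr\big(J\,M^{-1/2}\Omega M^{-1/2}\big).
\end{equation}
We have $H\preceq M^{-1/2}\Omega M^{-1/2}\preceq H/\mu$. Bounding the two terms of $J$ separately and using \eqref{eq:H} proves \eqref{eq:Gbounds}.

For symmetric $Y$ we have $\|\E_S[H_SYH_S]\|\le\|Y\|\,\|\E_SH_S^2\|\le C\|Y\|/N$. The operators $M^{\pm1/2}$ and $J$ are bounded, as are their derivatives in $r$. So $\cA$, $K$ and $\E_S[K_S\tilde JK_S]$, together with their first derivatives in $(r,h')$, have norm at most $C/N$. By \eqref{eq:Ainv} and $\partial\cA^{-1}=-\cA^{-1}(\partial\cA)\cA^{-1}$, the operator $\Sigma$ is bounded by $C$ and $C$-Lipschitz. The same holds for $G$, because the trace in \eqref{eq:Gtrace} is over $n=bN$ dimensions. \qed

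\medskip
The same operator provides the quadratic correction to $u$.

\begin{lemma}\label{lem:B}
On $[1,r_+]\times(0,h]$ there is a symmetric $B=B(r,h')$, bounded by $C$ and $C$-Lipschitz, such that
\begin{align}
HMB+BMH-h'\E_S[H_SMBMH_S]&=\E_S[H_SJH_S],\label{eq:B1}\\
\tr(JH)+h'\tr(MBMH)&=bG.\label{eq:B2}
\end{align}
\end{lemma}

\begin{proof}
Let $\tilde B=\cA^{-1}\E_S[K_S\tilde JK_S]$ and $B=M^{-1/2}\tilde BM^{-1/2}$. The bounds follow as for $\Sigma$. Multiplying \eqref{eq:B1} by $M^{1/2}$ on both sides gives the equation that defines $\tilde B$. By self-adjointness of $\cA$,
\[
\tr(MBMH)=\tr(\tilde BK)=\tfrac12\tr\big(\tilde J\,\E_S[K_S\Sigma K_S]\big).
\]
Together with $\tr(JH)=\tr(\tilde JK)$ and \eqref{eq:Gtrace}, this is \eqref{eq:B2}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:track}}

We may assume $t_{T^*}<\infty$. Two constants $C_2$ and $C_\star$ are chosen below, and $\delta_0$ is then reduced so that $C_2\delta$ and $C_\star\delta$ are small. The constants that appear before this choice do not depend on $C_2$ or $C_\star$.

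\paragraph{The comparison sequences.}
By \eqref{eq:Gbounds} and the definition of $r_+$, we have $G\ge c\ge C_\star\delta$ for $r\in[r_+-3/(4R),r_+]$. Both sequences are nonincreasing in this range. One step changes $\rr(u_k^\pm)$ by at most $C\epsilon\le1/(4R)$. Since $\rr(u_\ini)\le r_+-1/R$, induction gives $\rr(u_k^\pm)\le r_+-1/(2R)$.

\paragraph{Stopping.}
Condition on an outcome of Phase I as in Theorem~\ref{thm:I}. Let $\kappa$ be the minimum of $T^*$ and the first $k$ at which
\begin{equation}\label{eq:exit}
V_k\ge v,\qquad\text{or}\qquad u_k\ge u_k^++13\delta,\qquad\text{or}\qquad u_k\le u_k^--13\delta.
\end{equation}
For $k<\kappa$ we have $w_k\in\cU_2$, so the step is regular and $\iota_k\le C\delta$. By \eqref{eq:stepf}, \eqref{eq:crude} and \eqref{eq:r}, the bounds $\rr(u_k)\le r_+$ and $V_k+\|f_k\|^2\le Cv$ hold for all $k\le\kappa$.

\paragraph{Cancellation of the residuals.}
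Let $k<\kappa$. Write $B_k$ and $G_k$ for the values of $B$ and $G$ at $(\rr(u_k),h_k)$, and put
\[
Q_k=f_{k+1}^\top B_kf_{k+1}-f_k^\top B_kf_k.
\]
By \eqref{eq:stepf},
\begin{equation}\label{eq:Q}
Q_k=-2h_kf_k^\top B_k(M+F_k)g_k+h_k^2g_k^\top MB_kMg_k+O(\delta h_k^2\|e_k\|^2).
\end{equation}
We take expectations using \eqref{eq:moments}. The term containing $F_k$ contributes at most $Ch_k\delta\|f_k\|\|Hf_k\|\le C\delta h_kL_k$. With \eqref{eq:B1} and \eqref{eq:stepu}, we find
\begin{align*}
h_k\E_kQ_k&=-h_k^2f_k^\top\E_S[H_SJH_S]f_k+\frac{s_kh_k}b\tr(MB_kMH)+O\big(\delta(h_k^2L_k+s_k)\big),\\
\E_k\Delta u_k&=-h_k^2f_k^\top\E_S[H_SJH_S]f_k-\frac{s_k}b\tr(JH)+O\big(\delta(h_k^2L_k+s_k)\big).
\end{align*}
The quadratic forms in $f_k$ agree. Subtracting and using \eqref{eq:B2} gives
\begin{equation}\label{eq:cancel}
\E_k[\Delta u_k-h_kQ_k]=-s_kG_k+O\big(\delta(h_k^2L_k+s_k)\big).
\end{equation}

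\paragraph{The test functions.}
For either sign and $k\le\kappa$, define
\[
Z_k^\pm=\pm\big(u_k-u_k^\pm-h_kf_k^\top B_kf_k\big)+C_2\delta h_kV_k+\delta h_k.
\]
The term in $V_k$ will absorb the error $\delta h_k^2L_k$ in \eqref{eq:cancel}, and the last term will absorb changes of the step size. Since $h_k\le2$,
\begin{equation}\label{eq:Zclose}
\big|Z_k^\pm\mp(u_k-u_k^\pm)\big|\le C\delta^2+2\delta\le3\delta.
\end{equation}
For $k<\kappa$, Lemma~\ref{lem:B} and $\|f_{k+1}\|^2\le C\delta^2$ give
\[
\big|f_{k+1}^\top(h_{k+1}B_{k+1}-h_kB_k)f_{k+1}\big|\le\delta\big(|\Delta u_k|+h_k-h_{k+1}\big).
\]
Also $h_{k+1}V_{k+1}-h_kV_k\le h_k\Delta V_k$. With $G_k^\pm=G(\rr(u_k^\pm),h_k)$, we conclude that $\Delta Z_k^\pm\le D_k$, where
\[
D_k=\pm\big(\Delta u_k-h_kQ_k+s_kG_k^\pm\big)-C_\star\delta s_k+\delta|\Delta u_k|+C_2\delta h_k\Delta V_k.
\]

By \eqref{eq:crude} and \eqref{eq:Q}, $|D_k|\le Ch_k^2(\|f_k\|\|e_k\|+\|\rho_k\|^2+\nu^2)$. Since $h_k^2(\|f_k\|^2+\nu^2)\le Cv$, this implies
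\[
|D_k|\le Cv,\qquad \E_kD_k^2\le Cv(h_k^2L_k+s_k).
\]
Take $\beta=\ell/\delta$, so that $\beta v=\delta$ and $\beta|D_k|\le1$. Combining \eqref{eq:cancel}, \eqref{eq:stepV}, \eqref{eq:crude} and Lemma~\ref{lem:G}, we obtain a constant $C_3$ such that
\[
\E_kD_k+\beta\E_kD_k^2\le C_3s_k\min\{|u_k-u_k^\pm|,1\}+(C_3-c_1C_2)\delta h_k^2L_k+(C_3+2C_1C_2-C_\star)\delta s_k.
\]
Now choose $C_2=C_3/c_1$ and $C_\star=14C_3+2C_1C_2$. The bound becomes
\begin{equation}\label{eq:final}
\E_kD_k+\beta\E_kD_k^2\le C_3s_k\big(\min\{|u_k-u_k^\pm|,1\}-13\delta\big).
\end{equation}

\paragraph{Conclusion.}
If $k<\kappa$ and $Z_k^\pm>5\delta$, then \eqref{eq:Zclose} and the definition of $\kappa$ give $0<\pm(u_k-u_k^\pm)<13\delta$. The right side of \eqref{eq:final} is then nonpositive. In all cases it is at most $C_3s_k$. Moreover $Z_0^\pm\le4\delta$. Lemma~\ref{lem:barrier} with $\lambda=5\delta$ yields
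\[
\mathbb P(\exists k\le\kappa:Z_k^\pm\ge10\delta)\le(1+C_3\beta t_{T^*})e^{-5\ell}\le C(1+t_{T^*})e^{-\ell}.
\]
By \eqref{eq:Zclose}, this covers the last two alternatives in \eqref{eq:exit}. Lemma~\ref{lem:confine} with $\lambda=v/2$ covers the first. Outside these events none of the alternatives occurs up to $T^*$, and Lemma~\ref{lem:geom} gives $\|w_k-w^\circ(u_k)\|\le C\delta$. \qed

\subsection{Proof of Theorem~\ref{thm:II}}

On the event of Theorem~\ref{thm:track} with $T^*=T$, we have $\log\|P_\perp w_k\|=u_k+O(1)$ and $\|\alpha(w_k)\|^2=\rr(u_k)^{2+2\gamma}+O(\delta)$. It therefore suffices to study $u_k^\pm$.

(a) By \eqref{eq:Gbounds}, $G\ge c\ge2C_\star\delta$ on $[1,r_+]$. Hence $u_k^\pm\le u_\ini-ct_k/2$. By Lemma~\ref{lem:G} and \eqref{eq:r},
\[
\sum_{j<k}s_j\big|G(\rr(u_j^\pm),h)-G(1,h)\big|\le C\sum_{j<k}s_je^{-ct_j}\le C.
\]
Summing \eqref{eq:upm} gives
\begin{equation}\label{eq:casea}
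|u_k^\pm+G(1,h)t_k|\le C+C_\star\delta t_k\qquad(k\le T).
\end{equation}

(b) Let $\mathcal I=\{u:\mu\Gamma\le\rr(u)^{2+2\gamma}\le\Gamma/\mu\}$. Since $\mu\Gamma\ge1+R^{-2}$, this is a closed interval in $[-C,C]$. Fix a sign and put $d_k=\dist(u_k^\pm,\mathcal I)$, so that $d_0\le C$.

Within distance $d_0+1$ of $\mathcal I$ we have $\rr'\ge c$. So as long as $d_k\le d_0+1$, \eqref{eq:Gbounds} gives $G_k^\pm\ge cd_k$ if $u_k^\pm$ is to the right of $\mathcal I$, and $G_k^\pm\le-cd_k$ if it is to the left. If $u_k^\pm$ and $u_{k+1}^\pm$ lie outside $\mathcal I$ on the same side, it follows that
\[
d_{k+1}\le(1-cs_k)d_k+C_\star\delta s_k.
\]
Otherwise $d_{k+1}\le|\Delta u_k^\pm|\le C\epsilon\le\delta$. Put $C_4=\max\{1,C_\star/c\}$ and assume $C_4\delta_0\le1$. Induction gives
\begin{equation}\label{eq:caseb}
d_k\le d_0e^{-ct_k}+C_4\delta\qquad\text{for all }k\ge0.
\end{equation}
Since $u_k\in[u_k^--13\delta,u_k^++13\delta]$ and $\rr$ is Lipschitz, the claim follows. \qed

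\subsection{Proof of Proposition~\ref{prop:gauss}}

(i) In the original units, write $X=UW$ with $W=(X^\top X)^{1/2}$. By left rotational invariance, $U$ is a uniformly distributed orthonormal $n$-frame, independent of $W$. So $\omega=U^\top\alpha^*/\|U^\top\alpha^*\|$ is uniform on the unit sphere of $\R^n$ and independent of $W$. Since $\alpha^\dagger/\|\alpha^\dagger\|=U\omega$,
\[
\frac\Gamma{\gamma+2}=\frac{\omega^\top W^2\omega}{\tr W^2}.
\]
The law of $W^2$ is invariant under orthogonal conjugation, so we may replace $\omega$ by the first coordinate vector. The ratio becomes $\|x_1\|^2/\sum_i\|x_i\|^2$. The $\|x_i\|^2$ are independent $\chi^2_d$ variables, which proves (i).

(ii) We use the following bound \citep[Theorem II.13]{DS}: for $j\le d$ and $x>0$, all singular values of a $d\times j$ standard Gaussian matrix lie within $\sqrt j+x$ of $\sqrt d$, with probability at least $1-2e^{-x^2/2}$. All statements below hold with probability tending to one.

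Taking $j=n$ bounds the condition number by $(3+2\sqrt2)^2+o(1)<35$, and hence $\Gamma=O(1/n)$. We have $m=(1+o(1))d$. Also $\|\alpha^\dagger\|^2/\|\alpha^*\|^2\sim\mathrm{Beta}(n/2,(d-n)/2)$ equals $(1+o(1))n/d$. This gives the formula for $N\nu^2$.

Next take $j=b$ and $x^2=4b\log n$, with a union bound over the at most $n^b$ batches. Combine this with the Gaussian tail bound $\max_iy_i^2\le4\|\alpha^*\|^2\log n$. In the normalized units we obtain
\[
\varkappa:=\max_S\big(\|X_S^\top X_S-I\|+\|X_S^\top a\|^2\big)=o(1).
\]
Thus $X_S^\top MX_S=r^{2\gamma}I+O(\varkappa)$, and $K_S^2$ lies between $(r^{2\gamma}\pm C\varkappa)K_S$. It follows that $\cA I=(2-hr^{2\gamma})K+O(\varkappa/N)$. Applying $\cA^{-1}$ and using $hr^{2\gamma}\le2(1-\mu)$ gives
\[
\Sigma=(1-hr^{2\gamma}/2)^{-1}I+O(\varkappa).
\]
Substitute this in \eqref{eq:Gtrace}, and use $\tr(JH)/b=\frac{\gamma}{2(1+\gamma)}(r^{2\gamma-2}-\Gamma r^{-4})$. \qed

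\section{PROOF FOR PHASE III}\label{app:III}

\begin{proof}[Proof of Theorem~\ref{thm:III}]
Use the conditioning and the stopping time $\kappa$ from the proof of Theorem~\ref{thm:track}, with $T^*=\infty$. Since $t_\infty\le t_T+1$, we have $\kappa=\infty$ with the stated probability. By \eqref{eq:stepV},
\[
V_{k\wedge\kappa}+c_1\sum_{j<k\wedge\kappa}h_jL_j+C_1\sum_{j\ge k}s_j
\]
is a nonnegative supermartingale. It converges almost surely, and $\E\sum_{j<\kappa}h_jL_j<\infty$. Thus, almost surely on $\{\kappa=\infty\}$, the sequence $V_k$ converges and $\sum_kh_kV_k<\infty$. Since $\sum_kh_k=\infty$, its limit is zero.

By \eqref{eq:crude} and $h_j\le2$,
\[
\E\sum_{j<\kappa}|\Delta u_j|\le C\,\E\sum_{j<\kappa}h_jL_j+Ct_\infty<\infty.
\]
So $u_k$ has a finite limit $u_\infty$ on the same event. Lemma~\ref{lem:geom} then gives $w_k\to w_\infty=w^\circ(u_\infty)\in\cM$.

After time $T$ the sequences $u_k^\pm$ move by at most $C(t_\infty-t_T)\le C$. In case (a), \eqref{eq:casea} and Theorem~\ref{thm:track} therefore give $|u_\infty+G(1,h)t_T|\le C(1+\delta t_T)$. Both bounds follow, because $\|w_\infty-w^\dagger\|\asymp e^{u_\infty}$ by \eqref{eq:r}. In case (b), let $k\to\infty$ in \eqref{eq:caseb} and use $\|\alpha(w_\infty)\|^2=\rr(u_\infty)^{2+2\gamma}$.
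\end{proof}

\end{document}
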